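# Solving Stochastic Nonlinear Resource Allocation Problems at a Near-Optimal Rate for Every Known Dominance Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the stochastic nonlinear fractional knapsack problem, a unit of capacity is divided among $n$ materials with unknown diminishing returns. Each step yields one binary response, from a material drawn according to the current division. Granmo and Oommen observed in simulations that their hierarchy of automata scales sublinearly in $n$, and that it slows down when the order of the materials is disturbed. This paper determines how much an order can help any scheme. Suppose that a known partial order specifies which materials are at least as valuable as which others, at every amount. For every such order and every known horizon $T$, we prove that the minimax regret lies between $c\,\Gamma/\log n$ and $C\,\Gamma\log^{7/2}(nT)$. Here $\Gamma$ is an explicit quantity given by the expected sizes of Pareto fronts of random samples of materials. A polynomial-time scheme attains the upper bound. For a ranking that is reliable between materials at least $w$ places apart, we remove the logarithmic gap: the minimax regret is $\Theta(\min\{T,\sqrt{T(w+\log n)}\})$. For materials forming a grid with a fixed number $D\ge2$ of ranked attributes, it is $\sqrt T\min\{n,T\}^{1/2-1/D}$ up to logarithmic factors.

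**Index Terms**—Nonlinear knapsack problems, resource allocation, scalability, partial orders, hierarchical learning, minimax regret.

## 1 Introduction

### 1.1 Motivation

A scheme that learns an allocation by trial and error would seem to need at least one trial per material. Yet Granmo and Oommen [8] report that their Hierarchy of Twofold Resource Allocation Automata (H-TRAA) handles 32,768 materials in little more time than 512. Their materials are listed by value, and they also report that swapping neighbors in the list gradually degrades performance. These two observations suggest the following question.

> *You must divide your time among more activities than you could ever try. You know none of their returns, but for certain pairs you know which one is better. Which patterns of such comparisons let you learn a good division quickly, and how quickly?*

**Example 1—An Outdated Ranking.** A crawler has last month's ranking of webpages by how often they change. Pages that are close together in the list may since have traded places, while distant ones have not.

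**Example 2—Several Attributes.** A page is known to be more valuable than another if it is both more popular and more volatile. Many pairs are now incomparable, and there is no single ranking to follow.

The difficulty is that the allocation also determines what is observed. A material that receives little capacity is seldom accessed, and accessing it more often changes the amount at which its return is measured.

### 1.2 Formal Problem Formulation

**The Stochastic Nonlinear Fractional Equality Knapsack (NEFK) problem.** There are $n\ge2$ materials, indexed by $[n]=\{1,\dots,n\}$. Each has an unknown continuous nonincreasing function $p_i:[0,1]\to[0,1]$. A *mix* is a probability vector $x$ on $[n]$, and its value is
$$f(x)=\sum_{i=1}^n\int_0^{x_i}p_i(u)\,du .$$
At each step $t=1,\dots,T$, the scheme chooses a mix $x(t)$. Material $i$ is then accessed with probability $x_i(t)$. The scheme sees $i$ and a response $v(t)\in\{0,1\}$ of mean $p_i(x_i(t))$. This is the access model of the Markov chain analyzed in [8]. The horizon $T$ is known.

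**Dominance.** A partial order $\succeq$ on $[n]$ is given. An environment *respects* it if
$$i\succeq j\ \Longrightarrow\ p_i(u)\ge p_j(u)\quad\text{for all }u\in[0,1]. \tag{1}$$

Let $f^*=\max f$. The *regret* of a scheme is $\mathbb E\sum_t[f^*-f(x(t))]$. If the scheme recommends a mix $\hat x$ after step $T$, its *error* is $\mathbb E[f^*-f(\hat x)]$. Let $R^*(T)$ and $\mathrm{Err}^*(T)$ be the infima, over all schemes, of the worst-case regret and error under (1). Since $f$ is concave, recommending the average mix shows that
$$T\,\mathrm{Err}^*(T)\le R^*(T).$$

**Pareto fronts.** A set $U$ is an *upper set* if $j\in U$ and $i\succeq j$ imply $i\in U$. Let $\mathcal U$ be the family of nonempty upper sets, and let ${\uparrow}S$ be the smallest upper set containing $S$.

For $U\in\mathcal U$ and real $0<m\le|U|$, sample each member of $U$ independently with probability $m/|U|$. Let $\pi_m(U)$ be the expected number of minimal elements of the sample, that is, the expected size of its lower Pareto front. The quantity that governs the problem is
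$$\Gamma=\sup\Big\{\pi_m(U)\sqrt{T/m}\ :\ U\in\mathcal U,\ 0<m\le\min\{T,|U|\}\Big\}. \tag{2}$$
It always satisfies $\sqrt T\le\Gamma\le T$. When no two materials are comparable, $\pi_m(U)=m$, and so $\Gamma=\min\{T,\sqrt{nT}\}$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. For a vector $z$, we write $z(A)=\sum_{i\in A}z_i$.

### 1.3 State of the Art

The stochastic NEFK problem was posed in [9]. Learning automata for it include the H-TRAA [8] and later continuous and two-timescale schemes [18], [19]. Ordering the leaves has also been used to accelerate hierarchical automata that seek a single best action [15]. To our knowledge, this literature contains no theorem that explains sublinear scaling.

Fontaine, Mannor, and Perchet [7] obtain regret bounds that adapt to curvature, using a tree of binary searches. They observe every material at every step, and their bounds grow at least linearly in $n$. In our access model, applying the bandit algorithm of Audibert and Bubeck [2] to the gradients of $f$ gives regret $O(\sqrt{nT})$ without using any order.

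The closest general tool is the theory of bandits with fixed expert advice [3], [6], [14]. With one expert for each upper set, the bound of McMahan and Streeter [14] yields regret $O(\sqrt{T\mathcal S\log|\mathcal U|})$, where $\mathcal S=\sum_i1/|{\uparrow}\{i\}|$. This is $O(\sqrt T\log n)$ for an exact ranking. For a square grid with two attributes, however, it is already at least of order $n^{1/4}\sqrt T$, whereas we show that the true dependence on $n$ is polylogarithmic.

Some special cases have counterparts in order-restricted estimation. A logarithmic number of scales appears in Birgé's work on monotone densities [4], and the exponent $1/D$ appears in isotonic regression on grids [12]. In those problems the sampling distribution is fixed in advance.

We use several known techniques: importance weighting [3], perturbed leaders [1], [13], Poisson perturbations [11], square-root potentials [2], chaining and its algorithmic form [5], random generators of upper sets [16], and Assouad's method [17].

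### 1.4 Contributions of This Paper

In the model of Section 1.2, we prove the following.

1. For **every** partial order and every horizon,
$$\frac{c\,\Gamma}{\log n}\ \le\ T\,\mathrm{Err}^*(T)\ \le\ R^*(T)\ \le\ C\,\Gamma\log^{7/2}(nT).$$
The upper bound is attained in time polynomial in $n$ and $T$ (Theorems 1 and 2).
2. For a ranking that is reliable at distance $w$, we determine both the regret and the error up to absolute constants (Theorem 3). Reaching a small error $\varepsilon$ takes $\Theta((w+\log n)/\varepsilon^2)$ accesses.
3. For grids with a fixed number $D\ge2$ of attributes, we determine the rate up to logarithms (Theorem 4). A second attribute costs only logarithmic factors. A third raises the regret to $T^{2/3}$, up to logarithms, when $n\ge T$.

### 1.5 Paper Organization

Section 2 presents the general scheme and proves its near-optimality. Section 3 treats rankings, and Section 4 treats several attributes. Section 5 concludes.

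## 2 A Hierarchy of Phantom Penalties (H-PP)

### 2.1 Overview of the H-PP Solution

Call a vector $x$ *monotone* if $i\succeq j$ implies $x_i\ge x_j$.

**Lemma 1.** *Under (1), some optimal mix $x^*$ is monotone. Every monotone mix is a convex combination of the mixes $\mathbf 1_U/|U|$ with $U\in\mathcal U$.*

**Proof.** Let $h(i)$ be the number of materials strictly below $i$. Among optimal mixes, choose one that maximizes $\sum_ih(i)x_i$. Suppose that $i\succ j$ and $x_i<x_j$. Exchanging the two amounts changes $f$ by $\int_{x_i}^{x_j}(p_i-p_j)\ge0$ and strictly increases $\sum_ih(i)x_i$, a contradiction. The second claim follows from $x=\int_0^1\mathbf 1_{\{i:\,x_i>u\}}\,du$. □

Our schemes maintain a penalty vector $L$, initially zero. When material $i$ is accessed at step $t$, they set
$$L_i:=L_i+\frac{1-v(t)}{x_i(t)}. \tag{3}$$
Let $\hat\ell(t)$ be this increment of $L$, and put $\ell_i(t)=1-p_i(x_i(t))$. Given the past and $x(t)$, the mean of $\hat\ell_i(t)$ is $\ell_i(t)$ if $x_i(t)>0$, and zero otherwise. Concavity gives $f^*-f(x(t))\le\langle\ell(t),x(t)-x^*\rangle$. Since $\ell(t)\ge0$, it follows that
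$$\text{regret}\ \le\ \mathbb E\sum_{t}\langle\hat\ell(t),x(t)-x^*\rangle. \tag{4}$$

The H-PP adds random "phantom" penalties to $L$ and finds the upper set with the smallest average penalty. Its mix is the average outcome of many such trials. A hierarchy, computed beforehand from the order, sets the amount of noise that each material receives.

The main obstacle is that rarely accessed materials receive very large updates in (3). We overcome it by merging many rarely selected upper sets into a single upper set, whose Pareto fronts are then controlled by $\Gamma$.

### 2.2 Details of the Hierarchy

#### 2.2.1 Measuring the Front of a Set

For $A\subseteq[n]$ and $0<q\le1$, define
$$h_A(i)=|\{j\in A:j\prec i\}|,\qquad \beta(A,q)=\sum_{i\in A}(1-q)^{h_A(i)},$$
with $0^0=1$. A sample of $A$ with density $q$ has $q\beta(A,q)$ minimal elements on average. Thus (2) becomes
$$\Gamma=\sup\big\{\beta(U,q)\sqrt{Tq/|U|}\ :\ U\in\mathcal U,\ 0<q\le1,\ q|U|\le T\big\}. \tag{5}$$

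Let $J=\lceil\log_2(nT)\rceil$, $\Lambda=J+1$, and $\mathcal P=\{1,2,4,\dots,2^J\}$. For $k\ge1$, put
$$G_k(A)=\sum_{d\in\mathcal P}\min\{T,\sqrt{Tk/d}\}\,\beta(A,1/d).$$
Every upper set $W$ with $|W|\le k$ satisfies
$$G_k(W)\le\Lambda k\Gamma. \tag{6}$$
To see this, let $W$ be nonempty and $q=1/d$. If $q|W|\le T$, then (5) gives $\sqrt{Tkq}\,\beta(W,q)\le k\Gamma$. Otherwise, $T\beta(W,q)\le T\beta(W,T/|W|)\le k\Gamma$.

Call $I$ a *lower part* of $V$ if $I\subseteq V$ and every member of $V$ that lies below a member of $I$ belongs to $I$. The next lemma is the merging step.

**Lemma 2.** *Let $U$ be a random member of $\mathcal U$, and let $x=\mathbb E[\mathbf 1_U/|U|]$. Let $I$ be a lower part of an upper set $V$ with $|V|\le k$. If $a>0$ and $x_i\le a$ for all $i\in I$, then*
$$\mathbb E\,\frac{G_k(U\cap I)}{|U|}\le e\,a\,\Lambda k\Gamma .$$

**Proof.** Independently for each $U'\in\mathcal U$, take a Poisson number of copies of $U'$, with mean $\Pr(U=U')/(a|U'|)$. Let $W$ be the intersection of $V$ with the union of all these copies. It is an upper set of size at most $k$.

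Fix $i\in I$. The number of copies that contain $i$ is Poisson with mean $x_i/a\le1$. For $U'\ni i$, consider the event that exactly one copy contains $i$ and that it is a copy of $U'$. Its probability is at least $\Pr(U=U')/(ea|U'|)$, and these events are disjoint for different $U'$.

An upper set that omits $i$ also omits everything below $i$. On the event above, therefore,
$$h_W(i)=h_{U'\cap V}(i)=h_{U'\cap I}(i).$$
Summing over $i$ and $U'$ gives, for every $q$,
$$\mathbb E\,\beta(W,q)\ge\frac1{ea}\,\mathbb E\,\frac{\beta(U\cap I,q)}{|U|}.$$
Multiply by the coefficients in $G_k$, sum, and apply (6). □

#### 2.2.2 Construction of the Hierarchy

**Lemma 3.** *Given an upper set $V$ with $|V|\le k\in\mathcal P$, one can find in polynomial time an upper set $V'\subseteq V$ with $|V'|\le k/2$ such that*
$$G_k\big(U\cap(V\setminus V')\big)\le C\Lambda\Gamma\,|U|\qquad\text{for all }U\in\mathcal U.$$

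**Proof.** Let $\mathcal Y$ be the polytope of monotone vectors $y\in[0,1]^V$ with $y(V)\le k/4$. For $i\in U\cap V$, let $\gamma_i(U)$ be the contribution of $i$ to $G_k(U\cap V)$. Define
$$\psi(y,U)=\frac1{|U|}\sum_{i\in U\cap V}(1-y_i)\gamma_i(U).$$

Given any random $U$, let $x=\mathbb E[\mathbf 1_U/|U|]$, and let $y$ be the indicator of $\{i\in V:x_i>4/k\}$. Then $y\in\mathcal Y$, and the rest of $V$ is a lower part of $V$. Lemma 2 gives $\mathbb E\,\psi(y,U)\le4e\Lambda\Gamma$. By the minimax theorem, a single $y\in\mathcal Y$ satisfies $\psi(y,U)\le4e\Lambda\Gamma$ for all $U$.

Take $V'=\{i\in V:y_i\ge1/2\}$. This is an upper set of size at most $k/2$. Since $V\setminus V'$ is a lower part of $V$,
$$G_k\big(U\cap(V\setminus V')\big)=\sum_{i\in U\cap(V\setminus V')}\gamma_i(U)\le2|U|\,\psi(y,U).$$

To compute $y$, first round the coefficients of $G_k$ up to integer powers of two, which costs a factor of at most two. Then minimize $\theta$ subject to $y\in\mathcal Y$ and $|U|\psi(y,U)\le\theta|U|$ for all $U$. This is a linear program. For an upper set $U$,
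$$\mathbf 1[i\in U]\,(1-q)^{h_{U\cap V}(i)}=\mathbf 1[i\in U]-1+(1-q)^{h_{U\cap V}(i)}.$$
The right side is supermodular in $U$, because its last term is a convex function of the number of members of $U$ in a fixed set. Finding a violated constraint thus amounts to minimizing a submodular function over the upper sets of a partial order. This can be done in polynomial time, and a rational linear program with polynomial-time separation is solvable in polynomial time [10]. □

Let $r_{\max}$ be the least power of two that is at least $n$, and set $V_{r_{\max}}=[n]$. Apply Lemma 3 to $V_r$ with $k=r$ to obtain $V_{r/2}$, and continue until $V_{1/2}=\emptyset$. The sets $I_r=V_r\setminus V_{r/2}$ are the *levels* of the hierarchy. We write $r_i=r$ for $i\in I_r$. By construction,
$$|V_r|\le r,\qquad G_r(U\cap I_r)\le C\Lambda\Gamma|U|\quad\text{for all }U\in\mathcal U. \tag{7}$$

### 2.3 Details of the H-PP Solution

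#### 2.3.1 Design of the H-PP Solution

**Phantom penalties.** For each material $i$ and each size $s\in\mathcal P$, draw an independent Poisson variable $N_{i,s}$ with mean
$$\nu_{i,s}=T\min\{r_i,s\}/s^2 .$$
Put $Y_{i,s}=s(\nu_{i,s}-N_{i,s})$ and $Z_i=\sum_{s\in\mathcal P}Y_{i,s}$. Then $\mathbb EZ=0$.

**Selection.** For $z\in\mathbb R^n$, let $U(z)$ maximize $z(U)/|U|$ over $\mathcal U$, and let $X(z)=\mathbf 1_{U(z)}/|U(z)|$. Ties are broken by taking the lexicographically first such vector. By Lemma 1, $X(z)$ is found by linear programming over the monotone mixes.

**Interaction.** At step $t$, draw $nT$ fresh independent copies of $Z$. Let $x(t)$ be the average of the corresponding mixes $X(Z-L)$. Access a material and update $L$ by (3).

Counting a Poisson draw as one operation, the running time is polynomial in $n$ and $T$. The scheme does not need to know $\Gamma$.

#### 2.3.2 Analysis of the H-PP Solution

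We first bound how much an upper set can gain from the noise.

**Lemma 4.** *Fix $I\subseteq[n]$ and $1\le k\le s$. For $i\in I$, let $Y_i=s(\nu-N_i)$, where the $N_i$ are independent Poisson variables with mean $\nu=Tk/s^2$. For every random $U\in\mathcal U$, possibly dependent on $Y$,*
$$\mathbb E\,\frac{Y(U\cap I)}{|U|}\le C\sqrt\Lambda\ \mathbb E\,\frac{G_k(U\cap I)}{|U|}+\frac1{nT}.$$

**Proof.** We have $Y_i\le s\nu\le T$. For $\theta\ge0$, we also have
$$\mathbb Ee^{\theta Y_i}=\exp\big(\nu(e^{-\theta s}-1+\theta s)\big)\le e^{\theta^2Tk/2}.$$
For $S,S'\subseteq I$, let $B(S,S')=I\cap({\uparrow}S\setminus{\uparrow}S')$ and $a=|S|+|S'|$. By the Chernoff bound, the set $B=B(S,S')$ violates
$$Y(B)\le\min\Big\{T|B|,\ \sqrt{6\Lambda Tk\,|B|\,a}\Big\} \tag{8}$$
with probability at most $e^{-3\Lambda a}\le(2nT)^{-3a}$. There are at most $(2n)^a$ pairs for each $a\ge1$, and (8) is trivial for $a=0$. Hence (8) holds for all pairs, except on an event of probability at most $1/(nT^2)$. That event contributes at most $1/(nT)$ to the expectation.

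Now fix $Y$ satisfying (8), fix $U$, and put $A=U\cap I$. It suffices to show that $Y(A)\le C\sqrt\Lambda\,G_k(A)$.

Let $A_1=A$. For $d\in\mathcal P$ with $d<2^J$, form $A_{2d}$ by keeping each member of $A_d$ independently with probability $1/2$. Put $A_{2^{J+1}}=\emptyset$. Let $S_d$ be the set of minimal elements of $A_d$. The sets $I\cap{\uparrow}S_d$ decrease from $A$ to $\emptyset$, so the sets $B(S_d,S_{2d})$, $d\in\mathcal P$, partition $A$.

Let $d<2^J$ and $b=\beta(A,1/(2d))$. A member of $B(S_d,S_{2d})$ has no member of $A_{2d}$ below it. Also, $\mathbb E|S_d|=\beta(A,1/d)/d\le b/d$. Consequently,
$$\mathbb E|B(S_d,S_{2d})|\le b,\qquad \mathbb E\big(|S_d|+|S_{2d}|\big)\le\frac{3b}{2d}.$$
For $d=2^J\ge n$, the same two expectations are at most $|A|\le e\beta(A,1/d)$ and $\beta(A,1/d)/d$, respectively.

Sum (8) over the partition and average over the sampling. The right side of (8) is concave and nondecreasing in $(|B|,a)$, so Jensen's inequality gives $Y(A)\le C\sqrt\Lambda\,G_k(A)$. □

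**Theorem 1.** *For every partial order, every horizon $T$, and every environment satisfying (1), the regret of the H-PP is at most $C\,\Gamma\log^{7/2}(nT)$.*

**Proof.** We split the regret into the cost of the noise and the cost of reacting to the responses. The hierarchy controls the first, and Lemma 2 controls the second.

For a fixed vector $L$, define
$$\Phi(L)=\mathbb E\,\langle Z-L,X(Z-L)\rangle,\qquad \bar x(L)=\mathbb E\,X(Z-L).$$
Let $L(t)$ be the penalty vector before step $t$. The optimality of $X$ gives
$$\Phi(L(t))\ge\Phi(L(t+1))+\langle\hat\ell(t),\bar x(L(t+1))\rangle .$$
By Lemma 1, $\Phi(L(T+1))\ge-\langle L(T+1),x^*\rangle$. Summing over $t$ and using (4), we obtain
$$\text{regret}\le\Phi(0)+\sum_t\mathbb E\,\langle\hat\ell(t),\,x(t)-\bar x(L(t+1))\rangle. \tag{9}$$

**The cost of the noise.** With $U=U(Z)$,
$$\Phi(0)=\sum_{r,s}\mathbb E\Big[\frac1{|U|}\sum_{i\in U\cap I_r}Y_{i,s}\Big].$$
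Apply Lemma 4 to each term with $k=\min\{r,s\}$, and then use $G_k\le G_r$ and (7). There are at most $\Lambda^2$ terms, so $\Phi(0)\le C\Lambda^{7/2}\Gamma$.

**The cost of reacting.** Fix $t$ and condition on $L=L(t)$. Write $x=x(t)$ and $\bar x=\bar x(L)$. Let $\mathbf e_i$ be the $i$th unit vector, and put
$$\sigma_i(s)=\bar x_i(L)-\bar x_i(L+s\mathbf e_i).$$
Optimality implies $\langle z-z',X(z)-X(z')\rangle\ge0$ for all $z,z'$. Thus $\sigma_i(s)$ is nondecreasing in $s\ge0$ and lies in $[0,\bar x_i]$. Given $x$, the $t$th summand of (9) has conditional mean
$$\sum_{i:\,x_i>0}\ell_i(t)\big[x_i-\bar x_i(L+\mathbf e_i/x_i)\big]\le\|x-\bar x\|_1+\sum_{i:\,x_i>0}\sigma_i(1/x_i).$$

Call $i$ *active* if $\bar x_i\ge2^{1-J}$. For active $i$, define $s_i\in\mathcal P$ by $2/s_i\le\bar x_i<4/s_i$. The terms of the last sum are of three kinds.

- The inactive materials together contribute at most $n2^{1-J}\le2/T$.
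- A material with $x_i<\bar x_i/2$ contributes at most $\bar x_i\le2|x_i-\bar x_i|$.
- Every other material has $1/x_i\le s_i$ and contributes at most $\sigma_i(s_i)$.

Moreover, $\mathbb E\|x-\bar x\|_1\le\sum_i\sqrt{\bar x_i/(nT)}\le1/\sqrt T$. Given $L$, the $t$th summand of (9) therefore has mean at most
$$\frac5{\sqrt T}+\sum_{i\text{ active}}\sigma_i(s_i). \tag{10}$$

A Poisson variable $N$ of mean $\nu$ satisfies $\mathbb E[N\varphi(N)]=\nu\,\mathbb E\varphi(N+1)$ for bounded $\varphi$. Increasing $N_{i,s}$ by one has the same effect on $Z-L$ as increasing $L_i$ by $s$. Hence
$$\mathbb E\big[Y_{i,s}\,X_i(Z-L)\big]=s\,\nu_{i,s}\,\sigma_i(s). \tag{11}$$

Fix $r$ and $s$, and let $k=\min\{r,s\}$. Put
$$I=\{i\text{ active}:r_i=r,\ s_i=s\},\qquad V=V_r\cap\{i:\bar x_i\ge2/s\}.$$
Since $\bar x$ is a monotone mix, $V$ is an upper set of size at most $k$. If $j\in V$ lies below some $i\in I$, then $j\notin V_{r/2}$ and $2/s\le\bar x_j<4/s$. So $I$ is a lower part of $V$.

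With $U=U(Z-L)$, apply (11), then Lemma 4, and then Lemma 2 with $a=4/s$:
$$\sum_{i\in I}\sigma_i(s)=\frac s{Tk}\,\mathbb E\Big[\frac1{|U|}\sum_{i\in U\cap I}Y_{i,s}\Big]\le\frac s{Tk}\Big(\frac{C\Lambda^{3/2}k\Gamma}{s}+\frac1{nT}\Big)\le\frac{C\Lambda^{3/2}\Gamma}T .$$
The last step uses $s\le2nT$.

There are at most $\Lambda^2$ pairs $(r,s)$, and $\Gamma\ge\sqrt T$. Thus (10) is at most $C\Lambda^{7/2}\Gamma/T$. Substituting into (9) proves the theorem. □

### 2.4 Near-Optimality of the H-PP Solution

All our lower bounds come from one construction. It applies to every scheme, including those that use nonmonotone mixes.

**Lemma 5.** *Let $y\ge0$ be monotone with $y([n])\le1$, and let $i_0$ be a maximal material. Let $K_1,K_2,\dots$ be disjoint subsets of $[n]\setminus\{i_0\}$, called cells, such that*
$$i\in K_a,\ \ j\prec i,\ \ j\notin K_a\quad\Longrightarrow\quad y_j\le y_i/2. \tag{12}$$
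*Then*
$$T\,\mathrm{Err}^*(T)\ge\frac1{128}\sum_a\min\Big\{Ty(K_a),\sqrt{Ty(K_a)}\Big\}.$$

**Proof.** We hide one sign in each cell, show that a good mix must reflect the signs, and show that the signs cannot be learned reliably. Cells with $y(K_a)=0$ may be discarded.

**The environments.** For $\theta\in[0,1]$, let $F_\theta$ equal $1$ on $[0,\frac12]$, $\theta$ on $[\frac58,\frac78]$, and $0$ on $[1,\infty)$, with linear interpolation in between. Put
$$\epsilon_a=\tfrac18\min\{1,(Ty(K_a))^{-1/2}\}.$$
Given signs $\zeta_a=\pm1$, let $\theta_i=\frac12+\zeta_a\epsilon_a$ for $i\in K_a$, and let $\theta_i=1$ outside the cells. Define $p_i(u)=F_{\theta_i}(u/y_i)$, with $p_i\equiv0$ if $y_i=0$. Finally, replace $p_{i_0}$ by $\max\{p_{i_0},\frac12\}$.

To verify (1), let $i\succ j$. Then $j\ne i_0$ and $y_j\le y_i$, and we may assume that $y_j>0$. If $\theta_i\ge\theta_j$, then $p_i\ge p_j$ is immediate. Otherwise $i$ lies in a cell that omits $j$, and (12) shows that $p_i=1$ wherever $p_j>0$.

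**The error.** Write $f(x)=\frac12+\sum_i\varphi_i(x_i)$, where $\varphi_i(u)=\int_0^u(p_i-\frac12)$. For $i\neq i_0$, the function $\varphi_i$ has a maximizer in $[0,y_i]$, while $\varphi_{i_0}$ is maximal throughout $[y_{i_0},1]$. A single mix therefore maximizes all the $\varphi_i$ at once.

For $i\in K_a$, let $M_i=[5y_i/8,7y_i/8]$. On this interval, $\varphi_i$ has slope $\zeta_a\epsilon_a$. Define
$$\tau_a=\frac4{y(K_a)}\sum_{i\in K_a}\operatorname{length}\big(M_i\cap[0,\hat x_i]\big)\in[0,1].$$
Cell $a$ contributes at least $\epsilon_ay(K_a)\tau_a/4$ to $f^*-f(\hat x)$ if $\zeta_a=-1$. It contributes at least $\epsilon_ay(K_a)(1-\tau_a)/4$ if $\zeta_a=+1$.

**The information.** Changing $\zeta_a$ affects a response only if the accessed material $i$ lies in $K_a$ and has $x_i(t)<y_i$. Whatever the mix, this has probability at most $y(K_a)$. By joint convexity, the Kullback–Leibler divergence of such a response is at most that between Bernoulli variables of means $\frac12\pm\epsilon_a$, which is at most $18\epsilon_a^2$.

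By the chain rule, the divergence between the two complete histories is at most $18Ty(K_a)\epsilon_a^2<\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$. With the other signs fixed, it follows that
$$\mathbb E_{\zeta_a=-1}[\tau_a]+\mathbb E_{\zeta_a=+1}[1-\tau_a]\ge\tfrac12 .$$
Under uniformly random signs, the expected error is thus at least $\sum_a\epsilon_ay(K_a)/16$. □

**Theorem 2.** *For every partial order on $n\ge2$ materials and every $T$,*
$$R^*(T)\ge T\,\mathrm{Err}^*(T)\ge c\,\Gamma/\log n.$$

**Proof.** First list the materials consistently with the order, best first. Give the first two the value $y_i=\frac12$ and all others zero. Take the first as $i_0$ and the second as the only cell. Lemma 5 gives
$$T\,\mathrm{Err}^*(T)\ge\sqrt T/256. \tag{13}$$

Now fix $U$ and $q$ as in (5), and let $k=|U|$. We turn a large front into many small cells. For real $d\ge1$, let $B_d(U)=\{i\in U:h_U(i)<d\}$. Then
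$$\beta(U,q)\le\sum_{l\ge1}e^{1-l}\,|B_{l/q}(U)|. \tag{14}$$
Since $\sum_le^{1-l}\sqrt l<3$, there is a $d\ge1/q\ge k/T$ for which $B=B_d(U)$ satisfies
$$|B|\ge\tfrac13\beta(U,q)\sqrt{qd}. \tag{15}$$

The set $B$ is a lower part of $U$, and it contains fewer than $d|B|$ strictly comparable pairs. Let $A$ consist of those members of $B$ that have at most $2d$ members of $B$ strictly above them. Then $|A|\ge|B|/2$.

For some power of two $g$, at least $|A|/\log_2(2n)$ members $i$ of $A$ satisfy $g\le h_A(i)+1<2g$. Sample $S\subseteq A$ with density $1/(2g)$. Each such $i$ has exactly one $s\in S$ with $s\preceq i$ with probability at least $1/(2e)>1/6$. Fix an $S$ for which at least $|B|/(12\log_2(2n))$ members of $B$ have this property.

Let $i_0$ be any maximal material, and let $y=\mathbf 1_{{\uparrow}S}/k$. For $s\in S$, define
$$K_s=\{i\in B\setminus\{i_0\}:\ s\text{ is the only member of }S\text{ with }s\preceq i\}.$$
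If $i\in K_s$, $j\prec i$, and $y_j>0$, then $j\in K_s$. So (12) holds.

We have $|K_s|\le2d+1\le3d$ and $3dT/k\ge1$. The term of $K_s$ in Lemma 5 is therefore at least $|K_s|\sqrt{T/(3dk)}$. Using (15),
$$128\,T\,\mathrm{Err}^*(T)\ge\Big(\frac{|B|}{12\log_2(2n)}-1\Big)\sqrt{\frac T{3dk}}\ge\frac{c\,\beta(U,q)\sqrt{Tq/k}}{\log n}-\sqrt T .$$
Absorb the last term by (13), and take the supremum over $U$ and $q$. □

**Remarks.**

1. A family of orders admits regret $\sqrt T\,\mathrm{polylog}(nT)$ for all $T$ if and only if $\pi_m(U)\le\sqrt m\,\mathrm{polylog}(n)$ for all $U$ and $m$. Sufficiency is Theorem 1. Necessity is Theorem 2 with $T=n$.
2. Theorem 1 uses (1) only to ensure that some optimal mix is monotone. If the order is wrong, the same bound holds relative to the best monotone mix.
3. The reward-inaction H-TRAA, started from the uniform mix, does not attain these rates. Take the ranked environment with $p_1\equiv1$ and $p_i\equiv0$ for $i>1$. With probability at least $1/2$, no automaton moves during the first $\lfloor n/2\rfloor$ accesses.

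## 3 Scaling Results I: Exact and Perturbed Rankings

### 3.1 Problem Specification

Fix an integer $1\le w\le n$, and let $i\succ j$ exactly when $j-i\ge w$. We call this the *$w$-ranking*. It is a total order for $w=1$, and it contains no comparisons for $w=n$.

Suppose that a correct ranking is perturbed by adjacent swaps, as in [8], and that no material moves more than $\kappa$ places. The resulting environment respects the $w$-ranking with $w=\min\{n,2\kappa+1\}$.

### 3.2 The Binary Tree Solution

A scheme tailored to this order avoids the logarithmic losses of Section 2.

**States.** Put material $i$ in group $b(i)=\lceil i/w\rceil$. A *state* consists of numbers $\delta_b\ge0$, one for each group, and $z_i\ge0$, one for each material. It defines
$$g_b=\sum_{b'\ge b}\delta_{b'},\qquad x_i=g_{b(i)}+z_i .$$
We require that $\sum_ix_i=1$, and that $z_i\le g_{b(i)-2}-g_{b(i)}$ whenever $b(i)\ge3$. Every monotone mix arises from a state, by taking $g_b=\min\{x_i:b(i)\le b\}$.

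**Trees.** Tree $j\ge0$ is the balanced binary tree on the group indices in $[2^j,2^{j+1})$. A node $\omega$ at depth $d$ is an interval of $2^{j-d}$ indices, and we write $\delta_\omega=\sum_{b\in\omega}\delta_b$. Nodes that contain no existing group are discarded. A node at depth $d$ of tree $j$, and a material whose group lies in tree $j$, receive the respective weights
$$c_\omega=2^{-3d/4}\sqrt{Tw2^j},\qquad c_i=2^{-j/4}\sqrt T .$$

**Interaction.** Let
$$\Psi=2\sum_\omega c_\omega\sqrt{\delta_\omega}+2\sum_ic_i\sqrt{z_i}.$$
At each step, use the state that maximizes $\Psi-\langle L,x\rangle$, and update $L$ by (3). The maximizer is unique. All its coordinates are positive, because a strictly positive state exists and the square root has infinite slope at zero.

### 3.3 Scalability

**Theorem 3.** *For the $w$-ranking, with any $n\ge2$, $1\le w\le n$, and $T\ge1$, both $R^*(T)$ and $T\,\mathrm{Err}^*(T)$ lie within absolute constant factors of*
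$$\min\big\{T,\sqrt{T(w+\log n)}\big\}.$$

**Proof.** **Lower bound.** We apply Lemma 5 twice, with $i_0=1$. Unspecified entries of $y$ are zero.

First let $k=\max\{2,w\}$ and $y_i=1/k$ for $i\le k$. The cells $\{2\},\dots,\{k\}$ give the bound $c\min\{T,\sqrt{Tw}\}$. This suffices for $n=2$.

For $n\ge3$, let $H=\lfloor\log_2(n+1)\rfloor$. Put $y_i=2^{-j}/H$ on each block $2^j\le i<2^{j+1}$ with $0\le j<H$. The blocks with $j\ge1$ satisfy (12), and each has mass $1/H$. Taking them as cells gives the bound $c\min\{T,\sqrt{TH}\}$.

**Upper bound.** The regret never exceeds $T$. We show that the scheme of Section 3.2 has regret $O(\sqrt{T(w+\log n)})$.

Call the quantities $\delta_\omega$ and $z_i$ *components*. Then $x_i$ is the sum of a set $\mathcal N(i)$ of components, namely $z_i$ and the $\delta_\omega$ of the maximal nodes contained in $[b(i),\infty)$.

Let $\Phi(L)=\max(\Psi-\langle L,x\rangle)$. Let $\phi$ range over the components of the maximizer, with weights $c_\phi$. By first-order optimality, any other state, marked by primes, satisfies
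$$\Psi'-\langle L,x'\rangle\le\Phi(L)-\sum_\phi c_\phi\frac{(\sqrt\phi-\sqrt{\phi'})^2}{\sqrt\phi}.$$
We also have $\phi-\phi'\le2\sqrt\phi\,(\sqrt\phi-\sqrt{\phi'})$. Maximizing one quadratic for each component gives, for $\eta\ge0$,
$$\Phi(L+\eta\mathbf e_i)\le\Phi(L)-\eta x_i+\eta^2\sum_{\phi\in\mathcal N(i)}\phi^{3/2}/c_\phi .$$
Apply this to each update (3), and sum over the steps. Since $\Phi(L)\ge-\langle L,x^*\rangle$, inequality (4) yields
$$\text{regret}\le\max\Psi+T\sup\Sigma,\qquad \Sigma=\sum_i\frac1{x_i}\sum_{\phi\in\mathcal N(i)}\frac{\phi^{3/2}}{c_\phi}, \tag{16}$$
where the supremum is over strictly positive states.

The first $b$ groups contain at least $bw/2$ materials, so $\sum_bbw\,\delta_b\le2$. Put $\alpha_j=w2^j\sum_{2^j\le b<2^{j+1}}\delta_b$. Then
$$\sum_j\alpha_j\le2,\qquad g_b\le\frac2{bw}. \tag{17}$$

*The nodes.* By the Cauchy–Schwarz inequality, the nodes at depth $d$ of tree $j$ contribute at most $2\cdot2^{-d/4}\sqrt{T\alpha_j}$ to $\Psi$.

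Such a node $\omega$ occurs in $\mathcal N(i)$ for at most $w2^{j-d}$ materials $i$. Each of these has $x_i\ge Q_\omega$, where $Q_\omega=\sum_{\min\omega\le b<2^{j+1}}\delta_b$. The bounds
$$\delta_\omega^{3/2}/Q_\omega\le2\big(\sqrt{Q_\omega}-\sqrt{Q_\omega-\delta_\omega}\big)$$
telescope across the depth to $2\sqrt{\alpha_j/(w2^j)}$. These nodes thus contribute at most $2\cdot2^{-d/4}\sqrt{\alpha_j/T}$ to $\Sigma$.

There are at most $\log_2(2n)$ trees. Summing over $d$ and $j$ and using (17), all the nodes together contribute $O(\sqrt{T\log n})$ to (16).

*The materials.* Trees $0$ and $1$ hold at most $3w$ materials. For these, $\sum z_i^{3/2}/x_i\le\sum\sqrt{z_i}\le\sqrt{3w}$, so they contribute $O(\sqrt{Tw})$ to (16).

In a tree $j\ge2$, put $\rho_b=g_{b-2}-g_b$. By (17), $g_{2^j-2}\le4/(w2^j)$. Summing within the tree gives $\sum_b\rho_b\le8/(w2^j)$, and hence
$$\sum_i\sqrt{z_i}\le w\sum_b\sqrt{\rho_b}\le\sqrt{8w}.$$
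The function $z^{3/2}/(g_b+z)$ is increasing in $z$. Therefore
$$\sum_i\frac{z_i^{3/2}}{x_i}\le w\sum_b\frac{\rho_b^{3/2}}{g_{b-2}}\le2w\sum_b\big(\sqrt{g_{b-2}}-\sqrt{g_b}\big)\le8\sqrt{w2^{-j}} .$$
With $c_i=2^{-j/4}\sqrt T$, the materials of tree $j$ contribute $O(2^{-j/4}\sqrt{Tw})$ to (16). These terms sum to $O(\sqrt{Tw})$, which completes the proof. □

Consequently, for $\varepsilon$ below an absolute constant, $\Theta((w+\log n)/\varepsilon^2)$ accesses are necessary and sufficient for error $\varepsilon$. Displacements of order $\log n$ cost only a constant factor. Beyond that, the cost grows linearly with $w$.

## 4 Scaling Results II: Materials with Several Attributes

### 4.1 Problem Specification

Let the materials be the points of $[N]^D$, with $N\ge2$ and $n=N^D$. Each coordinate is a rank in one attribute, and $i\succeq j$ if $i_a\le j_a$ for every coordinate $a$. The constants $c_D$ and $C_D$ below depend only on $D$.

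### 4.2 Scalability

**Theorem 4.** *For this order with $D\ge2$, put $\Gamma_0=\sqrt T\min\{n,T\}^{1/2-1/D}$. Then*
$$c_D\,\Gamma_0\le\Gamma\le C_D(\log n)^D\,\Gamma_0 .$$
*Hence, for fixed $D$, both $R^*(T)$ and $T\,\mathrm{Err}^*(T)$ equal $\Gamma_0$ up to factors polylogarithmic in $nT$.*

**Proof.** **Upper bound.** Partition the grid into at most $\log_2^D(2N)$ boxes of the form $Q=\prod_a([2^{j_a},2^{j_a+1})\cap[N])$. If an upper set $U$ meets $Q$, then it contains $\prod_a[2^{j_a}]$, and so $|Q|\le|U|$.

Fix such a box, with side lengths $n_a$, and fix $d\ge1$. Put $\theta=(2d/|Q|)^{1/D}$ and $u_a=\lfloor\theta n_a\rfloor$. The set $U\cap Q$ meets each axis-parallel line in an interval. Shifting one coordinate at a time shows that at most $D\theta|Q|$ points $i\in U\cap Q$ have $i+u\notin U\cap Q$.

For every other $i\in U\cap Q$, the whole box between $i$ and $i+u$ lies in $U$. Thus $h_U(i)+1\ge\prod_a(u_a+1)\ge2d$, and $i\notin B_d(U)$. It follows that
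$$|B_d(U)|\le C_D(\log n)^D\,d^{1/D}|U|^{1-1/D}.$$
By (14), $\pi_m(U)\le C_D(\log n)^Dm^{1-1/D}$. Substituting into (2) gives the upper bound.

**Lower bound.** Define the *slack* of a point as $z(i)=N-1-\sum_a(i_a-1)$, and let $U=\{i:z(i)\ge0\}$. Then $|U|\ge n/D!$, and $h_U(i)+1\le(z(i)+1)^D$ on $U$. Take $m=\min\{T,|U|\}$ and $q=m/|U|$, so that $1\le q^{-1/D}\le N$.

Consider the integers $0\le z<\lceil q^{-1/D}/2\rceil$. Each is less than $N/2$, so at least $c_DN^{D-1}$ points have slack $z$. Each such point has $h_U(i)+1\le1/q$, and so contributes at least $1/e$ to $\beta(U,q)$. Hence
$$\pi_m(U)\ge c_DN^{D-1}q^{1-1/D}\ge c_Dm^{1-1/D},$$
which gives $\Gamma\ge c_D\Gamma_0$. The last assertion follows from Theorems 1 and 2. □

With two attributes, the grid contains $\sqrt n$ mutually incomparable materials, and yet its regret is $\sqrt T$ up to logarithms. The number of incomparable materials therefore does not determine the difficulty of the problem.

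## 5 Conclusions and Further Work

We have determined, up to logarithmic factors, the value of every known dominance order in the stochastic NEFK problem. The minimax regret and error are governed by the Pareto fronts of random samples from upper sets, and a polynomial-time scheme attains the resulting rate. For rankings, the rate is determined up to constants. With an exact ranking, the number of accesses needed for a fixed small error grows as $\log n$. This gives a rigorous form to the sublinear scaling observed in [8], although it is attained by a different scheme.

Three questions remain. The first is whether the logarithmic gap can be closed for general orders. The second is whether these rates can be reached with updates as inexpensive as those of the H-TRAA, since our schemes solve optimization problems at every step. The third is how much of the gain survives when the order itself must be learned.
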